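# THE WORST-CASE MESSAGE RATE OF DISTRIBUTED GRADIENT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how few messages per unit time can guarantee that an asynchronous gradient algorithm with fixed step-sizes drives the gradient to zero. The cost is bounded below and may be nonconvex. We know only bounds on the couplings between decision makers and an upper bound on each one's own curvature. We treat an algorithm that exchanges decisions and one that also exchanges marginal costs; for the second, our negative results need decisions with at least three components.

A periodic timetable guarantees convergence if an explicit spectral radius is below one, and fails to if it is above one. Among deterministic rules that report every large change, including event-driven rules, the least worst-case message rate lies between $R^*$ and $2R^*$, where $R^*$ is the value of a convex program. For the first algorithm, and for the second with bilateral couplings, this rate is asymptotic to $R^*$ as the step-sizes decrease, and periodic two-way exchanges are asymptotically optimal.

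## 1. Introduction

The subject of this paper is the amount of communication that an asynchronous gradient algorithm cannot do without. Tsitsiklis and Athans [1983] model an organization as $M$ decision makers who minimize a common cost $J$. The $i$-th adjusts his decision by

$$x_i(n+1)=x_i(n)-\gamma_i\lambda_i(n),\tag{1.1}$$

where $\lambda_i(n)$ is an estimate of $\nabla_iJ(x(n))$ assembled from old messages. They give a sufficient condition for convergence, and they imagine a supervisor who sets the communication rates knowing the couplings but not the cost. They also suggest that many messages might be saved by communicating only after a large change.

We let this supervisor use any timetable, or watch the whole organization and order each message in response to what he sees. *What is the least traffic with which he can still guarantee convergence?* Conditions of the known kind cannot answer this, for three reasons:

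(1) They are only sufficient, and the question calls for a lower bound.

(2) They involve only the largest age of the information on each link. We shall see that timetables with the same ages can behave differently.

(3) An event-driven rule has no timetable until the cost is chosen, while a cost that defeats a timetable must be tailored to it.

We overcome all three by prescribing the motion of the decision makers first. The rule reacts to that motion, and only then do we build a cost that produces it.

## 2. General Properties and Earlier Work

Sufficient conditions for the asynchronous gradient method were developed by Tsitsiklis, Bertsekas and Athans [1986] and Bertsekas and Tsitsiklis [1989]. The closest results to ours are the link-dependent conditions of Tsitsiklis and Athans [1983] and Ubl and Hale [2022]. For related conditions see [Cannelli et al., 2021; Even, Hendrikx and Massoulié, 2021]. Lower bounds such as those of Sun and Hong [2018] cover whole classes of algorithms, but they count rounds and hold up to constants. Event-driven sampling is known to help in other settings [Åström and Bernhardsson, 2002; Zhai et al., 2026].

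Our results fall under two headings.

**A. Timetables**

Following Lamport [1978], call two updates *concurrent* if neither knows of the other. The classical descent argument bounds the harm done by delays by a quadratic form over concurrent pairs. Our contribution is the converse: for every network and every periodic timetable, the threshold given by this form is exact, constant included, under the assumptions of Theorem 3.1.

**B. Rules That React to the Run**

If everyone moves at a constant speed, a rule can do no better than space its messages evenly. We find speeds for which any rule sending fewer than $R^*$ messages per step lets the motion continue forever, on a cost that is bounded below.

Several tools are borrowed. Interpolation by quadratics is familiar from performance estimation [Taylor, Hendrickx and Glineur, 2017; Rotaru, Glineur and Patrinos, 2022]. Fitting a nonlinearity to a prescribed oscillation appears in [Seiler and Carrasco, 2020], and circular trajectories in [Goujaud, Taylor and Dieuleveut, 2023]. Square-root frequencies and power-of-two periods are standard in scheduling [Ammar and Wong, 1985; Roundy, 1985].

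## 3. An Exact Convergence Condition

Let $M\ge2$, $x_i\in\mathbb R^d$, $\gamma_i>0$ and $\Gamma=\operatorname{diag}(\gamma_i)$. For a cost $J=\sum_kJ^k$, consider

$$x_i(n+1)=x_i(n)-\gamma_i\sum_k\nabla_iJ^k\big(x_1(t^k_{i1}(n)),\dots,x_M(t^k_{iM}(n))\big),\qquad n\ge0,\tag{3.1}$$

with $x(n)=x(0)$ for $n<0$. Let $p^{ji}(n)$ be the sending date of the value of $x_j$ that $i$ holds at time $n$, with $p^{ii}(n)=n$. Both algorithms described in [Tsitsiklis and Athans, 1983] have this form.

(i) *The direct algorithm.* There is a single term, $J$ itself, and $t_{ij}=p^{ji}$. We call $J$ the own term of every decision maker.

(ii) *The price algorithm.* Decision maker $k$ has his own term $J^k$, which depends on the $x_i$ with $i$ in a set $S_k\ni k$. He evaluates the *price* $\nabla_iJ^k$ at his copy of $x$ and sends it to $i$. If the price held by $i$ has date $q^{ki}(n)$, with $q^{ii}(n)=n$, then $t^k_{ij}(n)=p^{jk}(q^{ki}(n))$.

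**Assumption:** Each term has a given symmetric nonnegative $M\times M$ matrix $K^k$, and $K=\sum_kK^k$ is irreducible. In (i), $K_{ii}>0$. In (ii), $K^k$ vanishes outside $S_k\times S_k$, and $K^k_{ii}>0$ for $i\in S_k$. We write $L_i$ for the $(i,i)$ entry in the matrix of $i$'s own term.

A cost is *admissible* if it is bounded below, its terms are $C^2$ with bounded Hessians, and

$$\|\nabla^2_{ij}J^k(x)\|\le K^k_{ij}\qquad\text{for all }x,\tag{3.2}$$

with one exception: of the block $(i,i)$ in $i$'s own term we require only that it be $\preceq L_iI$.

A *link* is a pair $\{i,j\}$, $i\ne j$, with $K_{ij}>0$ in (i), and a pair $(i,k)$ with $i\in S_k\setminus\{k\}$ in (ii). Each link has two *channels*. These carry $x_i$ and $x_j$ in (i), and $x_i$ and its price in (ii). Where there is no link, we set $p(n)=q(n)=n$.

A *timetable* is a choice of nondecreasing functions $p(n),q(n)\le n$ for which all the *ages* $n-t^k_{ij}(n)$ are at most some $A$. It is *safe* if $\nabla J(x(n))\to0$ for every admissible cost and every $x(0)$. It has *period* $\Pi$ if $n-p(n)$ and $n-q(n)$ are $\Pi$-periodic on all the integers.

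Define the symmetric *concurrency matrix*

$$C(i,n;j,m)=\sum_kK^k_{ij}\,\mathbf 1\{m\ge t^k_{ij}(n)\ \text{ and }\ n\ge t^k_{ji}(m)\}.\tag{3.3}$$

For a timetable of period $\Pi$, the operator $\frac12\Gamma C$ acts on $\Pi$-periodic sequences $s_i(n)$ as a nonnegative matrix of order $M\Pi$. Let $\rho$ be its spectral radius.

**Theorem 3.1:** Consider a periodic timetable.

(a) If $\rho<1$, it is safe.

(b) If $\rho>1$, it is not safe. This holds for the direct algorithm with any $d\ge1$, and for the price algorithm with any $d\ge3$.

Replacing negative dates by $0$ changes neither the run nor the entries of $C$ with $n,m\ge0$. We make this replacement unless we say otherwise. Define

$$G_\theta(s,N)=\frac\theta2\sum_{i,j}\sum_{0\le n,m<N}C(i,n;j,m)s_i(n)s_j(m)-\sum_i\sum_{0\le n<N}\frac{s_i(n)^2}{\gamma_i}.$$

Assigning each concurrent pair to its later member gives

$$G_\theta(s,N)=\sum_{n=0}^{N-1}\Big\{\theta\sum_{k,i,j}K^k_{ij}s_i(n)\Big[\frac{s_j(n)}2+\sum_{t^k_{ij}(n)\le m<n}s_j(m)\Big]-\sum_i\frac{s_i(n)^2}{\gamma_i}\Big\}.\tag{3.4}$$

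**Proof of (a):** Let $s_i(n)=|x_i(n+1)-x_i(n)|$. Decision maker $i$ uses the current $x_i$ in his own term, so the exceptional block plays no part in the estimate

$$\Big|\nabla_iJ(x(n))+\frac{x_i(n+1)-x_i(n)}{\gamma_i}\Big|\le\sum_{k,j}K^k_{ij}\sum_{t^k_{ij}(n)\le m<n}s_j(m).\tag{3.5}$$

Taylor's formula, (3.5) and (3.4) give $J(x(N))-J(x(0))\le G_1(s,N)$.

Take $\rho<\rho'<1$. The sequence $v=\sum_{l\ge0}(\Gamma C/2\rho')^l\mathbf 1$ is positive and periodic, and $\frac12\Gamma Cv\le\rho'v$. Apply $2s_as_b\le s_a^2v_b/v_a+s_b^2v_a/v_b$ to all pairs $a=(i,n)$, $b=(j,m)$. This yields

$$G_1(s,N)\le-(1-\rho')\sum_i\sum_{n<N}s_i(n)^2/\gamma_i.$$

Since $J$ is bounded below, $s(n)\to0$. By (3.5), $\nabla J(x(n))\to0$. ∎

Part (b) rests on two lemmas. Write $n^+=\max(n,0)$.

**Lemma 3.2:** Let $\mu,\lambda,\beta>0$. For $n\ge0$, let $w_n\in\mathbb R^d$ have last coordinate $\lambda n+O(1)$ and other coordinates bounded. Let the vectors $g_n$ be bounded and the numbers $c_n$ have bounded increments. Suppose that

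$$\pi_n(w)=c_n+\langle g_n,w-w_n\rangle+\tfrac\mu2|w-w_n|^2$$

satisfies $\pi_n(w_m)\ge c_m+\beta(m-n)^2$ for all $m,n$. Then there is a smooth $f$, with bounded first and second derivatives, such that

$$\nabla^2f\preceq\mu I,\qquad\nabla f(w_n)=g_n,\qquad f(w)=c_{n(w)}+O(1).$$

Here $n(w)=\lfloor z/\lambda\rfloor^+$, and $z$ is the last coordinate of $w$.

**Proof:** For $n\in\mathbb Z$ put $\bar\pi_n(w)=c_{n^+}+\Lambda+\frac\mu2(z-\lambda n)^2$. Let $F$ be the infimum of all the $\pi_n$ and $\bar\pi_n$. Then $F-\frac\mu2|w|^2$ is concave. With constants independent of $\Lambda$,

$$\pi_n(w)\ge c_{n(w)}+\tfrac\mu4|w-w_n|^2-O(1),\qquad\bar\pi_n(w)\ge c_{n(w)}+\Lambda+\tfrac\mu4(z-\lambda n)^2-O(1),$$

while some $\bar\pi_n(w)$ is at most $c_{n(w)}+\Lambda+O(1)$. For fixed $\Lambda$, therefore, $F=c_{n(w)}+O(1)$ and the infimum is locally a finite minimum. Moreover, the gradients of the functions attaining it are uniformly bounded, so $F$ is Lipschitz.

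The function $\pi_n-\pi_m$ is affine, with slope $O(|m-n|)$ and value at least $\beta(m-n)^2$ at $w_m$. So for large $\Lambda$ we have $F=\pi_m$ on a ball about $w_m$ whose radius is independent of $m$. Convolve $F$ with a smooth even probability density supported in a smaller ball. ∎

A *test motion* is a family of scalar sequences $\xi_i(n)=v_in+b_i(n)$, $n\ge0$, with $v_i>0$ and $b_i$ bounded. Its speeds $s_i(n)=\xi_i(n+1)-\xi_i(n)$ must be bounded below by a positive constant.

Fix $\theta\in(0,1)$, $\varepsilon>0$ and $\omega\in(0,1]$, and put $H^k=\theta K^k$, $H=\theta K$. For the direct algorithm, the *prescribed run* is $x_i(n)=\xi_i(n)$. For the price algorithm we wind the motion onto a helix in $\mathbb R^2\times\mathbb R$. Let $\sigma_n=(\cos\omega n,\sin\omega n)$ and $U(n)=\sum_{0\le m<n}\sigma_m$, and prescribe

$$x_i(n)=(u_i(n),\varepsilon n),\qquad u_i(n)=v_iU(n)+b_i(n)\sigma_n.\tag{3.6}$$

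The price that $k$ evaluates for $i\neq k$ at time $n$ is prescribed to be $\big(\sum_jH^k_{ij}u_j(p^{jk}(n)),\,0\big)$. Any further coordinates stay at zero, and our costs ignore them.

We use two conditions on the timetable.

**(M)** For each $i$, the sequence $Y_i(n)=s_i(n)/\gamma_i+\sum_{k,j}H^k_{ij}\,\xi_j(t^k_{ij}(n))$ is nondecreasing.

**(G)** The sequence $G_\theta(s,N)-N\varepsilon^2\sum_i\gamma_i^{-1}$ is bounded below.

**Lemma 3.3:** Fix a test motion and $\theta,\varepsilon,A$. The following holds for all sufficiently small $\omega$, and for every timetable that has ages at most $A$ and satisfies (M).

(a) Each finite initial segment of the prescribed run is produced by some admissible cost.

(b) If (G) also holds, the whole prescribed run is produced by an admissible cost for which $\nabla J(x(n))\not\to0$.

**Proof:** *Step 1: Values along the motion.* Put $\kappa_i=(Hv)_i/v_i$ and $r_i(n)=Y_i(n)-\kappa_i\xi_i(n)$. The $r_i(n)$ are bounded, uniformly over the timetables considered. Define

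$$a_i(N)=\frac{\kappa_i}2\big(\xi_i(N)^2-\xi_i(0)^2\big)-\sum_{n<N}Y_i(n)s_i(n).$$

Its increments equal $\frac{\kappa_i}2s_i(n)^2-r_i(n)s_i(n)$, so they are bounded. By (M), the sum of $Y_is_i$ from $n$ to $m$, taken with a minus sign when $m<n$, is at least $Y_i(n)(\xi_i(m)-\xi_i(n))$. Hence, for all $m,n\ge0$,

$$a_i(n)-a_i(m)-r_i(n)\big(\xi_i(m)-\xi_i(n)\big)+\frac{\kappa_i}2\big(\xi_i(m)-\xi_i(n)\big)^2\ge0.\tag{3.7}$$

Next, substitute $\xi_j(t)=\xi_j(n)-\sum_{t\le m<n}s_j(m)$ into $Y_i(n)$, and use

$$s(n)^TH\xi(n)=\tfrac12\big[\xi^TH\xi\big]_n^{n+1}-\tfrac12s(n)^THs(n).$$

Comparison with (3.4) gives

$$\sum_ia_i(N)=G_\theta(s,N)+\tfrac12\big[\xi^T(\operatorname{diag}\kappa-H)\xi\big]_0^N=G_\theta(s,N)+O(1),\tag{3.8}$$

because the symmetric matrix $\operatorname{diag}\kappa-H$ annihilates $v$.

*Step 2: The cost for the direct algorithm.* Let $\eta\in(0,1)$ be small. By (3.7) and the lower bound on the speeds, Lemma 3.2 applies with

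$$w_n=\xi_i(n),\qquad g_n=-r_i(n),\qquad c_n=a_i(n),\qquad\mu=\kappa_i+\eta.$$

Call the resulting function $f_i$. Convolving it with a sufficiently wide kernel gives $\bar f_i$ with $|\bar f_i''|\le\eta$. The remainder $\tilde f_i=f_i-\bar f_i$ is bounded, as are its first two derivatives, and $\tilde f_i''\le\kappa_i+2\eta$.

Put $\tau_i=x_i/v_i$. The differences $\tau_i-\tau_j$ are bounded over the points $\xi(n)$ and the delayed points in (3.1). Let $\chi:\mathbb R\to[0,1]$ be smooth, even, compactly supported, and equal to $1$ on an open interval containing these differences. We may take $\chi'$ and $\chi''$ as small as we wish.

Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''=-\chi+\eta(1-\chi)$. Let $\alpha_{ij}=H_{ij}v_j/(\kappa_iv_i)$, so that $\sum_j\alpha_{ij}=1$. Set

$$J(x)=\sum_i\Big[\bar f_i(x_i)+\tilde f_i(x_i)\sum_j\alpha_{ij}\chi(\tau_i-\tau_j)\Big]+\sum_{i<j}H_{ij}v_iv_j\,\phi(\tau_i-\tau_j).\tag{3.9}$$

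If $K_{ij}=0$, then $\partial_i\partial_jJ=0$. Apart from the arbitrarily small terms containing $\chi'$ or $\chi''$, we have $|\partial_i\partial_jJ|\le H_{ij}$ for $i\ne j$, and

$$\partial_i^2J\le\eta+(\kappa_i+2\eta)\sum_j\alpha_{ij}\chi(\tau_i-\tau_j)+\kappa_i\sum_{j\ne i}\alpha_{ij}\big(\eta-\chi(\tau_i-\tau_j)\big)\le H_{ii}+(3+\kappa_i)\eta.$$

Since $\theta<1$, we can choose $\eta$ and then $\chi$ so that the Hessian bounds hold, with room to spare in the bounds $L_i$.

Where every $\chi(\tau_i-\tau_j)$ equals $1$, in particular near all the points just mentioned, the derivatives of the ripple terms are those of $\tilde f_i$. On the central interval $\phi(w)=-w^2/2$, so near those points

$$\partial_iJ=f_i'(x_i)-\kappa_ix_i+(Hx)_i.$$

At $i$'s delayed point this equals $-s_i(n)/\gamma_i$. Thus $J$ produces the prescribed run. At the current point,

$$\partial_iJ(x(n))=-\frac{s_i(n)}{\gamma_i}+\theta\sum_jK_{ij}\big(\xi_j(n)-\xi_j(t_{ij}(n))\big).$$

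This can tend to zero for at most one value of $\theta$. Increasing $\theta$ slightly preserves (M), (G) and the prescribed run, so we may avoid that value.

*Step 3: The cost for the price algorithm.* Write $x_i=(u_i,z_i)$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\psi$ be smooth, even, and zero on $[-\varepsilon A-1,\varepsilon A+1]$, with $0\le\psi''\le\eta$ and $\psi''=\eta$ outside a compact set.

For each $\omega$ the $u_i(n)$ are bounded, so we may choose $\varrho>2\sup_{i,n}|u_i(n)|^2$. Set

$$J^k(x)=h_k(x_k)+\sum_{i,j}K^k_{ij}\Big[\frac\theta2\langle u_i,u_j\rangle\,\zeta\Big(\eta\log\frac{|u_i|^2+|u_j|^2}{\varrho}\Big)+\psi(z_i-z_j)\Big],\tag{3.10}$$

where $h_k$, constructed below, satisfies $\nabla^2h_k\preceq\eta I$.

As a function of $w=(u_i,u_j)$, the cutoff factor has first derivatives $O(\eta/|w|)$ and second derivatives $O(\eta/|w|^2)$, uniformly in $\varrho$. So the block $(i,j)$ of the Hessian of $J^k-h_k$ has norm at most $H^k_{ij}+O(\eta)$, and it vanishes when $K^k_{ij}=0$. Fix $\eta$, depending only on $\theta$ and the $K^k$, so that the Hessian bounds hold with room to spare in the bounds $L_i$.

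We now choose $\omega$. The constants in this choice depend neither on $\omega$ nor on the timetable. For $|m-n|\le\ell$,

$$u_j(m)=v_jU(n)+\big(\xi_j(m)-v_jn\big)\sigma_n+O(\omega\ell^2).\tag{3.11}$$

Define

$$y_i(n)=\frac{u_i(n+1)-u_i(n)}{\gamma_i}+\sum_{k,j}H^k_{ij}u_j(t^k_{ij}(n)).$$

By (3.11), $y_i(n)-\kappa_iu_i(n)=r_i(n)\sigma_n+O(\omega)$. Take

$$w_n=x_i(n),\qquad g_n=-\big(y_i(n),\ \varepsilon/\gamma_i\big),\qquad c_n=a_i(n)-\frac{\kappa_i}2|u_i(n)|^2-\frac{\varepsilon^2n}{\gamma_i}.$$

Then $c_n+\langle g_n,w_m-w_n\rangle-c_m$ equals

$$a_i(n)-a_i(m)-\big\langle y_i(n)-\kappa_iu_i(n),\,u_i(m)-u_i(n)\big\rangle+\frac{\kappa_i}2|u_i(m)-u_i(n)|^2.\tag{3.12}$$

This is at least $-c|m-n|$ for a constant $c$. It is therefore at least $-\frac14\eta\varepsilon^2(m-n)^2$ when $|m-n|\ge\ell:=4c/(\eta\varepsilon^2)$. When $0<|m-n|<\ell$, (3.11) shows that (3.12) differs from the left side of (3.7) by $O(\omega)$. So the same bound holds for all $m,n$ once $\omega$ is small.

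Fix such an $\omega$. Since $|w_m-w_n|\ge\varepsilon|m-n|$, Lemma 3.2 applies with $\mu=\eta$ and $\beta=\eta\varepsilon^2/4$. Let $h_i$ be the function it gives.

Near all current and delayed points, the cutoff factors equal $1$ and the $\psi$ terms vanish. Hence the prices are the prescribed ones, and the sum in (3.1) equals $-(x_i(n+1)-x_i(n))/\gamma_i$. The last coordinate of $\nabla_iJ(x(n))$ is always $-\varepsilon/\gamma_i$, so the gradient does not tend to zero.

*Step 4: Boundedness below.* In the price algorithm put $\tau_i=z_i/\varepsilon$. In both algorithms put $n_i=\lfloor\tau_i\rfloor^+$. Both $\phi$ and $\psi$ grow quadratically, so for some $c>0$,

$$J(x)\ge\sum_i\Big[a_i(n_i)-\frac{\varepsilon^2n_i}{\gamma_i}\Big]+c\sum_{i,j}K_{ij}(\tau_i-\tau_j)^2-O(1).$$

Replacing every $n_i$ by $n_1$ causes an error $O(1+\sum_i|\tau_i-\tau_1|)$. Since $K$ is irreducible, the quadratic term absorbs it. By (3.8),

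$$J(x)\ge G_\theta(s,n_1)-n_1\varepsilon^2\sum_i\gamma_i^{-1}-O(1).$$

Under (G) this is bounded below, which proves (b).

Without (G), the right side is still at least $-O(1+|\tau_1|)$. Add to the own term of decision maker 1 a smooth function of $\tau_1$ that vanishes on a long interval, has small second derivative, and grows quadratically. The cost becomes admissible and the given initial segment is unchanged. This proves (a). ∎

**Proof of Theorem 3.1(b):** Choose $\theta\in(1/\rho,1)$. For any motion,

$$Y_i(n+1)-Y_i(n)=\frac{s_i(n+1)-s_i(n)}{\gamma_i}+\theta Z_i(n),\qquad Z_i(n)=\sum_{k,j}K^k_{ij}\sum_{t^k_{ij}(n)\le m<t^k_{ij}(n+1)}s_j(m).\tag{3.13}$$

For constant speeds $v>0$, this increment is at least $\theta L_iv_i>0$.

First work on all the integers, keeping negative dates. Let $\hat s\ge0$ be a nonzero periodic sequence with $\frac12\Gamma C\hat s=\rho\hat s$. If, in the term $k$, the update $(j,m)$ is concurrent with $(i,n)$ but not with $(i,n+1)$, then $t^k_{ij}(n)\le m<t^k_{ij}(n+1)$. So for the speeds $\hat s$,

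$$\frac{\hat s_i(n+1)-\hat s_i(n)}{\gamma_i}=\frac{(C\hat s)_i(n+1)-(C\hat s)_i(n)}{2\rho}\ge-\frac{Z_i(n)}{2\rho},$$

and the increments (3.13) are nonnegative. Also, $G_\theta(\hat s,N)$ grows by $(\theta\rho-1)\sum\hat s_i(n)^2/\gamma_i>0$ per period, the sum being over one period.

Add a small positive constant to $\hat s$. The growth persists, and now both the speeds and the increments (3.13) are bounded below by positive constants. Write the corresponding motion as $v_in+b_i^*(n)$, with $b^*$ periodic.

To start at time $0$, use the test motion

$$\xi_i(n)=v_in+\min(1,n/n_0)\,b_i^*(n).$$

For $n\ge A$, its speeds and increments (3.13) are within $O(1/n_0)$ of convex combinations of those of $v_in$ and of $v_in+b_i^*(n)$. For $n<A$, they are within $O(1/n_0)$ of those of $v_in$. So (M) holds for large $n_0$. Moreover $G_\theta(s,N)=cN+O(1)$ with $c>0$, so (G) holds for small $\varepsilon$. Lemma 3.3(b) completes the proof. ∎

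Three remarks are in order.

1. Suppose only that $n-p^{ik}(n)\le P^{ik}$ and $n-q^{ki}(n)\le Q^{ki}$, for integers with $P^{ii}=Q^{ii}=0$. The entries of $C$ are largest for constant maximal delays. That timetable has period one, and on constant sequences
$$C_{ij}=\sum_kK^k_{ij}\,(1+P^{ik}+Q^{ki}+P^{jk}+Q^{kj}).$$
With $K=\sum_kK^k$, condition (3.13) of [Tsitsiklis and Athans, 1983] says that every row sum of $\frac12\Gamma C$ is below one. If every row sum exceeds one, then $\rho>1$. So for our class of costs and $d\ge3$, their constant 2 cannot be increased on any network. The same holds, for every $d$, for the condition of Ubl and Hale [2022].

2. The phases of the messages matter. Take the direct algorithm with $M=2$, equal step-sizes $\gamma$ and equal bounds $L$. Let each decision maker send every $T$ steps, $T$ even, without delay. If they send simultaneously, the threshold is $K_{12}T=2/\gamma-L$. If they are half a period apart, the off-diagonal block of $C$ acts on half-periods as $\frac12K_{12}T\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$. The threshold becomes $\frac{1+\sqrt2}2K_{12}T=2/\gamma-L$, so staggering requires about 21% more messages.

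3. Tsitsiklis and Athans also bound each decision maker's own curvature from below. Part (a) has no use for that bound, and the costs in part (b) may violate it, since they have narrow concave creases. We make no claim of necessity for that smaller class, or for convex costs.

## 4. Towards the Cheapest Information Flow

We now let the supervisor choose the messages. Within a step, decisions are sent first, then prices are evaluated and sent, and then the updates are made. As in the synchronous algorithm, a message may be delivered in the step in which it is sent. At time $0$ every channel carries such a message.

A *rule* determines when messages are sent and delivered. It is a deterministic function of the time and of all decisions and prices computed so far, anywhere in the organization. It has no other access to the cost. We require that it report large changes, in the following sense. For some constants $A_0$ and $\delta$, which may be arbitrarily large:

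(i) Messages on each channel are delivered in order, within $A_0$ steps.

(ii) Whenever the quantity carried by a channel differs by more than $\delta$ from the last value sent, a new message is sent within $A_0$ steps.

This includes periodic exchanges, as well as event-driven rules with fixed, decreasing or bounded adaptive thresholds. Safety is defined as before. The *rate* of a rule is

$$\limsup_{N\to\infty}\ \frac1N\ \sup_{J,\,x(0)}\ \#\{\text{messages sent before time }N\},$$

the supremum being over admissible costs and initial points. Let $R_{\min}$ be the infimum of the rates of safe rules.

For a vector $T$ of real numbers $T_e\ge1$ indexed by the links, with the convention $T_{ii}=1$, put

$$B(T)_{ij}=K_{ij}T_{ij}\quad\text{(direct)},\qquad B(T)_{ij}=\sum_kK^k_{ij}\max(T_{ik},T_{jk})\quad\text{(price)}.$$

Assume $K\prec2\Gamma^{-1}$, which is the condition $\rho<1$ for the synchronous algorithm. Define

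$$R(T)=\sum_e\frac2{T_e},\qquad R^*=\min\{R(T):\ T\ge1,\ B(T)\preceq2\Gamma^{-1}\}.\tag{4.1}$$

The entries of $B(T)$ are nonnegative and convex in $T$. The matrix inequality therefore needs testing only on nonnegative vectors, and (4.1) is a convex program with a compact feasible set. Let $T^*$ be its solution.

We call the couplings of the price algorithm *bilateral* if $K^k_{ij}=0$ whenever $i,j,k$ are distinct.

**Theorem 4.1:** Suppose $K\prec2\Gamma^{-1}$. Let $d\ge1$ for the direct algorithm and $d\ge3$ for the price algorithm. Then

$$R^*\le R_{\min}\le2R^*.\tag{4.2}$$

For the direct algorithm, and for the price algorithm with bilateral couplings,

$$R^*\le R_{\min}\le\Big(1+\frac2{\min_eT_e^*}\Big)R^*.\tag{4.3}$$

The upper bounds hold even if only periodic timetables are allowed.

If the couplings are fixed and all step-sizes tend to zero, then $2/\min_eT_e^*\le R^*\to0$. So (4.3) gives $R_{\min}/R^*\to1$.

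**Proof of the upper bounds:** Let the $T_e$ be integers, and let link $e$ hold a *meeting* at each multiple of $T_e$: both of its channels transmit without delay. This rule has rate $R(T)$.

In the price algorithm, suppose that one of $T_{ik},T_{jk}$ divides the other whenever $K^k_{ij}>0$. This holds for powers of two, and it is automatic for bilateral couplings. Then $t^k_{ij}(n)$ is $n$ rounded down to a multiple of $\max(T_{ik},T_{jk})$. In the direct algorithm, $t_{ij}(n)$ is $n$ rounded down to a multiple of $T_{ij}$.

Two updates are concurrent exactly when their times round to the same multiple. So $C$ acts on constant sequences as $B(T)$. The Perron vector of $\frac12\Gamma B(T)$ is then a positive eigenvector of $\frac12\Gamma C$. By Theorem 3.1(a), the meetings are safe if $B(T)\prec2\Gamma^{-1}$.

This strict inequality holds at $(1-\alpha)T^*+\alpha\mathbf 1$ for every $\alpha\in(0,1)$, and it survives rounding down. Rounding down to powers of two at most doubles the rate. When rounding down to integers suffices, use $1/\lfloor T\rfloor\le(1+2/T)/T$. Finally let $\alpha\to0$. ∎

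### Event-Driven Communications

It remains to show that reacting to the run cannot bring the rate below $R^*$.

**Proof of the lower bound:** *Step 1: The speeds.* The irreducible matrix $\frac12\Gamma B(T^*)$ has spectral radius one, since otherwise $T^*$ could be increased. Let $v>0$ be its Perron vector, and put $V=\sum_iv_i^2/\gamma_i$. We claim that

$$T\ge1,\quad R(T)<R^*\quad\Longrightarrow\quad v^TB(T)v>2V.\tag{4.4}$$

Suppose some $T$ violates this. Since $B(\mathbf 1)=K\prec2\Gamma^{-1}$, moving $T$ slightly towards $\mathbf 1$ gives $v^TB(T)v<2V$, still with $R(T)<R^*$.

For $0<\alpha<1$ put $T_\alpha=(1-\alpha)T^*+\alpha T$. Then $R(T_\alpha)<R^*$, and entrywise

$$B(T_\alpha)\le B_\alpha:=(1-\alpha)B(T^*)+\alpha B(T).$$

At $\alpha=0$, the largest eigenvalue of $\frac12\Gamma^{1/2}B_\alpha\Gamma^{1/2}$ is simple and equal to one. Its derivative there is $(v^TB(T)v-2V)/2V<0$. So $T_\alpha$ is feasible for small $\alpha$, contradicting the optimality of $T^*$. This proves (4.4).

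Now take any rule with rate below some $R_0<R^*$. The sublevel sets of $v^TB(T)v$ in $\{T\ge1\}$ are compact. By (4.4), we can choose $\theta<1$ and $\varepsilon>0$ such that

$$\frac\theta2v^TB(T)v-V\ge\varepsilon^2\sum_i\gamma_i^{-1}\qquad\text{whenever }T\ge1,\ R(T)\le R_0.\tag{4.5}$$

*Step 2: The timetable.* Take the test motion $\xi_i(n)=v_in$. Feed the rule the prescribed decisions and prices, one step at a time. It generates nondecreasing dates, and (M) holds by (3.13).

We check that the ages are bounded independently of $\omega$, for small $\omega$. One coordinate of each decision moves at a fixed speed, $v_i$ or $\varepsilon$. So (i) and (ii) bound the ages of the decisions. The planar part of the price on link $(i,k)$ is then $(H^kv)_iU(n)+O(1)$, uniformly in $\omega$, and $(H^kv)_i>0$.

We have $|U(n+\ell)-U(n)|\ge\ell/2$ when $\omega\ell\le1$. Hence there is a fixed $\ell$ such that, for all small $\omega$, prices $\ell$ steps apart differ by more than $\delta$. This bounds the ages of the prices as well. Let $A$ be the resulting bound on all ages, and fix $\omega$ small enough for Lemma 3.3.

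If a cost produces the prescribed run under this timetable, then by induction on time the rule generates this same timetable on that cost. The same is true of initial segments. By Lemma 3.3(a), every initial segment therefore occurs in a genuine run of the rule. So for all large $N$, at most $R_0N$ messages are sent before time $N$.

*Step 3: Counting.* Fix such an $N$. Suppose a nondecreasing date function $t(n)\le n$ takes at most $\nu$ values on $0\le n<N$. An interval of length $l$ on which it is constant contributes at least $l^2/2$ to $\sum(n-t(n)+\frac12)$. By the Cauchy–Schwarz inequality,

$$\sum_{n<N}\Big(n-t(n)+\frac12\Big)\ge\frac{N^2}{2\nu}.\tag{4.6}$$

On link $e$, let the dates on the two channels take $N/T_e'$ and $N/T_e''$ values. In the price algorithm, the first refers to decisions and the second to prices. Put $T_e=(T_e'+T_e'')/2\ge1$. Then

$$R(T)\le\sum_e\big(1/T_e'+1/T_e''\big)\le R_0.$$

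In the price algorithm, set $T'_{kk}=T''_{kk}=1$. The composition $t^k_{ij}=p^{jk}\circ q^{ki}$ takes at most $N/\max(T'_{jk},T''_{ik})$ values, and

$$\tfrac12\big[\max(T'_{jk},T''_{ik})+\max(T'_{ik},T''_{jk})\big]\ge\max(T_{ik},T_{jk}).$$

Insert (4.6) into (3.4) and average the terms $(i,j)$ and $(j,i)$. For either algorithm this gives

$$G_\theta(v,N)\ge N\Big(\frac\theta2v^TB(T)v-V\Big).$$

By (4.5), condition (G) holds. Lemma 3.3(b) now supplies an admissible cost on which the rule follows the prescribed run forever, with $\nabla J(x(n))\not\to0$. The rule is not safe. ∎

In the cases covered by (4.3), the optimal design has a simple form. Put $D_i=2/\gamma_i-L_i$, and let

$$w_e(v)=2K_{ij}v_iv_j\quad\text{for }e=\{i,j\},\qquad w_e(v)=K^k_{ii}v_i^2+2K^k_{ik}v_iv_k\quad\text{for }e=(i,k).$$

The constraint in (4.1) reads $\sum_eT_ew_e(v)\le\sum_iD_iv_i^2$ for all $v>0$. If every $T_e^*>1$, as is the case for small step-sizes, then

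$$R^*=\max_{v>0}\ \frac{2\big(\sum_e\sqrt{w_e(v)}\big)^2}{\sum_iD_iv_i^2}.\tag{4.7}$$

Indeed, the Cauchy–Schwarz inequality shows that $R^*$ is at least each quotient. For the Perron vector $v$, (4.4) shows that $T^*$ minimizes $R$ under that single constraint. This forces $1/T_e^*\propto\sqrt{w_e(v)}$, which is the case of equality.

Thus the best frequency for a pair is the square root of its coupling, weighted by a measure of how central its members are. For example, take the direct algorithm with $m$ links of equal coupling $K_0$, and all $D_i$ equal to a large $D$. A ring has $R^*=4mK_0/D$, whereas a star has $R^*=2m^{3/2}K_0/D$.

## 5. Conclusions

For nonconvex costs with known couplings and an upper bound on own curvature, one spectral radius decides whether a periodic timetable is safe, apart from the boundary case $\rho=1$. A convex program gives the least safe message rate within a factor of two. For the direct algorithm and for bilateral couplings, it gives that rate asymptotically exactly as the step-sizes decrease. For the price algorithm, the negative halves of these statements assume $d\ge3$.

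Event-driven rules may send few messages on a particular cost. However, a supervisor who must budget for the worst case saves at most half of the traffic of regular meetings by using them, and in the asymptotically exact cases he saves a vanishing fraction.

We have not settled the factor of two for general couplings, or the price algorithm with $d\le2$. Nor have we treated randomized rules, convex costs, or a known lower bound on own curvature.

## References

Ammar, M.H., J.W. Wong, (1985), "The Design of Teletext Broadcast Cycles," *Performance Evaluation*, Vol. 5, pp. 235-242.

Åström, K.J., B. Bernhardsson, (2002), "Comparison of Riemann and Lebesgue Sampling for First Order Stochastic Systems," *Proceedings of the 41st IEEE Conference on Decision and Control*.

Bertsekas, D.P., J.N. Tsitsiklis, (1989), *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall.

Cannelli, L., F. Facchinei, G. Scutari, V. Kungurtsev, (2021), "Asynchronous Optimization over Graphs: Linear Convergence under Error Bound Conditions," *IEEE Transactions on Automatic Control*, Vol. 66, No. 10, pp. 4604-4619.

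Even, M., H. Hendrikx, L. Massoulié, (2021), "Asynchronous Speedup in Decentralized Optimization," arXiv:2106.03585.

Goujaud, B., A. Taylor, A. Dieuleveut, (2023), "Provable Non-Accelerations of the Heavy-Ball Method," arXiv:2307.11291.

Lamport, L., (1978), "Time, Clocks, and the Ordering of Events in a Distributed System," *Communications of the ACM*, Vol. 21, No. 7, pp. 558-565.

Rotaru, T., F. Glineur, P. Patrinos, (2022), "Tight Convergence Rates of the Gradient Method on Smooth Hypoconvex Functions," arXiv:2203.00775.

Roundy, R., (1985), "98%-Effective Integer-Ratio Lot-Sizing for One-Warehouse Multi-Retailer Systems," *Management Science*, Vol. 31, No. 11, pp. 1416-1430.

Seiler, P., J. Carrasco, (2020), "Construction of Periodic Counterexamples to the Discrete-Time Kalman Conjecture," arXiv:2009.02468.

Sun, H., M. Hong, (2018), "Distributed Non-Convex First-Order Optimization and Information Processing: Lower Complexity Bounds and Rate Optimal Algorithms," arXiv:1804.02729.

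Taylor, A.B., J.M. Hendrickx, F. Glineur, (2017), "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," *Mathematical Programming*, Vol. 161, pp. 307-345.

Tsitsiklis, J.N., M. Athans, (1983), "Distributed Optimization Algorithms with Communications," Report LIDS-P-1344, Laboratory for Information and Decision Systems, MIT.

Tsitsiklis, J.N., D.P. Bertsekas, M. Athans, (1986), "Distributed Asynchronous Deterministic and Stochastic Gradient Optimization Algorithms," *IEEE Transactions on Automatic Control*, Vol. AC-31, No. 9, pp. 803-812.

Ubl, M., M.T. Hale, (2022), "Faster Asynchronous Nonconvex Block Coordinate Descent with Locally Chosen Stepsizes," arXiv:2203.11307.

Zhai, Z., X. Yuan, W. Ni, X. Wang, R. Zhang, G.Y. Li, (2026), "Event-Triggered Gossip for Distributed Learning," arXiv:2602.19116.
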